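\documentclass[reprint,aps,pre,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\d}{\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{A $1/t$ Limit on Super-Relaxation of Energy Loads under Mean Field Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Linear theory predicts that \emph{Mean Field Control} makes the consumption of an ensemble of on/off loads relax exponentially, long before the ensemble has mixed. We show that this \emph{super-relaxation} cannot be guaranteed uniformly in the initial condition. We work with the full nonlinear model of M\'etivier and Chertkov: infinitely many identical loads with equal heating and cooling speeds, cycle time $\tau$ and switching rate $r$, with $r\tau$ large. For their power law, and for every comparably smooth feedback of gain $1\le s\lesssim (r\tau/\log r\tau)^2$, the worst-case deviation of the consumption after time $t$ is at least of order $s^{-1}\min\{1,r\tau^2/t\}$. This holds up to times of order $r^2\tau^3/\log r\tau$, which is within a logarithm of the relaxation time without feedback. We prove a matching upper bound for gains up to a small multiple of $r\tau$ and initial states of bounded density and swing $O(1/s)$. In that range of gains, a simple family of disturbances has a half-life inversely proportional to its size.
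\end{abstract}

\maketitle

\section{Introduction}

This manuscript asks how fast an aggregator can \emph{guarantee} that an ensemble of thermostatic loads recovers from a demand response event. Such an event synchronizes the loads, and their total consumption then oscillates \cite{IS}. Randomized switching damps the oscillation \cite{AK,CC,MLC}, but only slowly if the loads are to stay comfortable. With cycle time $\tau$ and Poisson switching rate $r$, a fraction of order $1/(r\tau)$ of the loads is outside the comfort zone, and relaxation takes a time of order $r^2\tau^3$.

M\'etivier and Chertkov \cite{MC} proposed Mean Field Control (MFC), in which the switching rates respond to the metered consumption with a gain $s$. They found that the linearization at the steady state has two branches. The meter does not see one of them, and that branch stays slow. The other governs the consumption, and for large $r\tau$ its decay rate rises by about $8s/(r\tau^2)$. At $r\tau=100$ and $s=200$ they report a 70-fold speed-up, and simulations from three initial conditions far from equilibrium reach the linear rate after a short transient. Luchnikov \emph{et al.}\ \cite{LMOC} extended the linear analysis and the simulations to discrete space and time, and named the invisible modes ``ghosts.'' We know of no earlier lower bound on the nonlinear relaxation of the consumption.

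We show that the ghosts can disable the control. The feedback acts only on loads that are waiting to switch. A ghost state of finite amplitude can leave a \emph{gap}, a part of the cycle in which almost no load is waiting. The meter cannot see the gap, so it fills only on the slow time scale. A disturbance placed inside it is visible, but the feedback has nothing to act on except the disturbance itself. In the worst case, the law $e^{-\lambda t}$ with $\lambda\sim s/(r\tau^2)$ is then replaced by $1/(\lambda t)$.

Two ingredients of the proofs have precedents. An and Wang \cite{AW} prove an algebraic lower bound for a different mean-field dynamics by placing a perturbation, chosen according to the observation time, where the background has little mass. There the background is the equilibrium. Here the equilibrium has no gap, and we must construct a long-lived state that has one and prove it stable. Our upper bound uses the fact that a total density dominates a charge density, as in the decay estimate for one-dimensional plasmas of Glassey, Pankavich and Schaeffer \cite{GPS}.

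\subsection{Model}

We use the model of \cite{MC}, in units where $r$ and the speed of temperature change both equal one. The comfort zone is $[0,T]$, where $T=r\tau/2$. A device that is on has $\dot x=-1$, and it switches off at rate $\alpha_1(t)$ while $x<0$. A device that is off has $\dot x=1$, and it switches on at rate $\alpha_2(t)$ while $x>T$. The densities of an infinite ensemble obey
\begin{equation}
(\partial_t-\partial_x)P_\uparrow=-(\partial_t+\partial_x)P_\downarrow
=-\alpha_1\mathbf 1_{x<0}P_\uparrow+\alpha_2\mathbf 1_{x>T}P_\downarrow .
\label{eq:FP}
\end{equation}
The meter reads $n=\frac12\int(P_\uparrow-P_\downarrow)\,\d x=N_\uparrow-\frac12$, and MFC sets
\begin{equation}
\alpha_1=G(n),\qquad \alpha_2=G(-n).
\end{equation}
We call a Lipschitz function $G:[-\frac12,\frac12]\to[0,\infty)$ a \emph{law of gain} $s\ge1$ if $G(0)=1$ and if, on $|n|\le n_*\doteq1/(8s)$, it is $C^2$ with
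\begin{equation}
s/2\le G'\le 2s,\qquad |G''|\le2s^2 .
\label{eq:law}
\end{equation}
The power law $G(n)=(1+2n)^{s/2}$, used for the spectra in \cite{MC}, is an example. When $|n|\le n_*$, both rates lie in $[\frac34,\frac54]$.

Equation~\eqref{eq:FP} is a Lipschitz perturbation of free transport, so it has a unique mild solution. That solution is the distribution of a single device driven by the deterministic rates $\alpha_i(t)$.

The \emph{swing} of an initial condition is the largest value of $|n|$ it would produce if every device switched exactly at the edge of the comfort zone. Let $\mathcal C$ be the class of initial probability densities such that 1) all devices are in the comfort zone; 2) $P_\uparrow,P_\downarrow\le 2/T$, which is four times the uniform density; and 3) the swing is at most $n_*/2$. The worst-case deviation after time $t$ is
\begin{equation}
\Delta(t)\doteq\sup_{\mathcal C}\ \sup_{t'\ge t}|n(t')| .
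\end{equation}

\subsection{Results}

Throughout, $c$ and $C$ are positive absolute constants, and $T$ exceeds an absolute constant.

\begin{theorem}[Lower bound]\label{th:lower}
For every law of gain $s\le T^2/\log^2T$,
\[
\Delta(t)\ge\frac cs\min\Big\{1,\frac{T^2}{t}\Big\}\qquad\text{for }0<t\le \frac{cT^3}{\log T}.
\]
\end{theorem}

\begin{theorem}[Matching upper bound]\label{th:upper}
For every law of gain $s\le cT$ and every initial condition in $\mathcal C$ with swing $\mu$,
\[
|n(t)|\le\min\Big\{\mu,\frac{CT^2}{st}\Big\}\qquad\text{for all }t>0 .
\]
\end{theorem}

Thus, for $s\le cT$ and $t\le cT^3/\log T$, the order of $\Delta(t)$ is exactly $s^{-1}\min\{1,T^2/t\}$.

Theorem~\ref{th:lower} also holds for any class larger than $\mathcal C$, and it covers every fixed ratio $s/T$. In that regime the linear decay rate is of order $1/T$, against $1/T^3$ without feedback. Suppose that $|n(t)|\le C_0e^{-\lambda t}$ held throughout $\mathcal C$. Theorem~\ref{th:lower} gives $\Delta(cT^3/\log T)\ge T^{-3}$, so
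\begin{equation}
\lambda\le \frac{C\,\log T\,\log(C_0T^3)}{T^3}.
\label{eq:rate}
\end{equation}
With a prefactor polynomial in $T$, the speed-up that can be guaranteed is therefore $O(\log^2T)$, where linear theory gives order $T^2$.

The last result concerns a single natural family of disturbances. Its first part allows any gain and controllers with memory. Write $L\doteq T+2$ for the mean half-cycle without feedback.

\begin{theorem}[Smaller disturbances last longer]\label{th:half}
Let the initial temperatures be uniform on $[T/4,3T/4]$, and let each device be on with probability $\frac12+\mu$, where $\mu>0$.

(a) Let $s\ge1$, and let the rates be any measurable functions of time with $|\alpha_i(t)-1|\le2s\max_{t'\le t}|n(t')|$. If $|n|\le R\mu\le n_*$ at all times, then $|n(jL)|\ge\mu-T^{-30}$ for every integer $j\ge0$ with
\[
jL\le c\min\{T^2/(sR\mu),\ T^3/\log T\}.
\]

(b) For a law of gain $s\le cT$ and $(\log T)/(sT)\le\mu\le n_*/2$, the half-life $\sup\{t:|n(t)|\ge\mu/2\}$ lies between $cT^2/(s\mu)$ and $CT^2/(s\mu)$.
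\end{theorem}

\section{Analysis of the Nonlinear Dynamics}

\subsection{Exact Reduction}

Consider any group of devices that starts in the comfort zone, with given rates $\alpha_i(t)$. Let $n$ be half the difference between its on mass and its off mass. Index $1$ refers to the boundary $x=0$ and index $2$ to $x=T$. Let $q_i$ be the flux leaving the zone and $p_i$ the flux re-entering it, both zero for $t<0$. Then
\[
q_1(t)=P_\uparrow(t|0),\quad q_2(t)=P_\downarrow(T-t|0)\quad(0<t<T),\qquad
q_{3-i}(t+T)=p_i(t)\quad(t>0),
\]
where $P(x|0)$ is the initial density. The devices waiting to switch at depth $y>0$ have density
\[
a_i(t,y)=q_i(t-y)\exp\Big(-\int_{t-y}^t\alpha_i\Big).
\]
All integrals in $y$ run over $(0,\infty)$. With $A_i=\int a_i\,\d y$ we have
\begin{equation}
\dot A_i=q_i-\alpha_iA_i,\qquad \dot n=\alpha_2A_2-\alpha_1A_1,\qquad
p_i(t)=\int\alpha_i(t-y)\,a_i(t-y,y)\,\d y .
\label{eq:flux}
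\end{equation}
A device that left at time $t-2y$ is still outside at time $t$ exactly when it had not switched by $t-y$. So the total mass outside boundary $i$ is $O_i(t)=2\int a_i(t-y,y)\,\d y$, and $\dot O_i=q_i-p_i$. Define
\begin{gather*}
w=n-A_1+A_2,\qquad z=w+O_1-O_2,\qquad \psi=(\alpha_1-1)a_1-(\alpha_2-1)a_2,\\
u(t)=\int\psi(t,y)\,\d y,\qquad U(t)=\int\psi(t-y,y)\,\d y .
\end{gather*}

\begin{lemma}\label{lem:exact}
For $t\ge0$,
\begin{equation}
\dot n+n=w-u,\qquad 2\dot z+z=w-2U,\qquad w(t+T)=-z(t).
\label{eq:exact}
\end{equation}
The swing equals $\max_{[0,T]}|w|$.
\end{lemma}

\begin{proof}
By \eqref{eq:flux}, $\dot n=A_2-A_1-u$ and $\dot w=q_2-q_1$. Hence $\dot z=p_2-p_1=\frac12(O_2-O_1)-U$. This gives the first two equations, and it shows that $w(t+T)+z(t)$ is constant. The constant is zero, because $z(0)=n(0)$ and $w(T)=n(0)+\int_0^T(q_2-q_1)=-n(0)$. With switching exactly at the edges, the meter would read $n(0)+\int_0^t(q_2-q_1)=w(t)$ on $[0,T]$, and would then repeat with alternating sign.
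\end{proof}

We extend $n$, $w$, $z$ and $\alpha_i$ as constants to $t<0$, where $\psi=0$. The two differential equations then hold on the whole line. Write $D=1+\partial_t$, and let $K=(1+2\partial_t)^{-1}$ be convolution with $\frac12e^{-t/2}\mathbf 1_{t>0}$. Given a kernel $k(t,y)\ge0$, set $\kappa(t)=\int k(t,y)\,\d y$ and define the causal linear operators
\begin{equation}
\mathcal R=(D+\kappa)^{-1},\qquad
\mathcal Vf(t)=\int k(t-y,y)f(t-y)\,\d y,\qquad
\mathcal S=K(1-2\mathcal V\mathcal R).
\label{eq:ops}
\end{equation}
The kernel of $\mathcal R$ lies between $0$ and $e^{-(t-t')}$. If $\psi=nk$, then \eqref{eq:exact} says that $n=\mathcal Rw$ and $z=\mathcal Sw$.

\subsection{Dynamics of a Single Device}

Put $\varepsilon\doteq T^{-30}$. Let $t_0<t_1<\cdots$ be the times at which a device leaves the comfort zone. Its $j$th \emph{excursion} is the interval $[t_j,t_{j+1}-T]$.

\begin{lemma}\label{lem:phase}
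There is an absolute constant $c_1\in(0,1]$ with the following property. Let $|\alpha_i-1|\le\xi\le\frac14$ and $t_*\le c_1\min\{T^2/\xi,\,T^3/\log T\}$. Then, given $t_0$, with probability at least $1-\varepsilon$ the $j$th excursion lies within $T/100$ of $t_0+jL$ for every $j\le t_*/T+1$.
\end{lemma}

\begin{proof}
Write $t_{j+1}=t_j+T+2Y_j$, where $Y_j$ is the wait before switching. We may define $Y_j$ by setting the integral of the relevant rate over $[t_j,t_j+Y_j]$ equal to $X_j$, with $X_j$ independent unit exponentials. Then $|Y_j-X_j|\le\frac43\xi X_j$.

Let $S_j=\sum_{i<j}X_i$, $\ell=\lfloor t_*/T\rfloor+2$ and $d=T/1000$. Since $\mathbb Ee^{\beta(X_0-1)}\le e^{2\beta^2}$ for $|\beta|\le\frac12$, Doob's inequality gives
\[
\mathbb P\big(\max_{j\le\ell}|S_j-j|\ge d\big)\le2\exp\big(-\min\{d^2/(8\ell),\,d/4\}\big)\le\varepsilon
\]
for small $c_1$. Outside this event, $|t_j-t_0-jL|\le2d+\frac83\xi(\ell+d)\le T/200$ for all $j\le\ell$. Apply this to $t_j$ and $t_{j+1}$.
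\end{proof}

We call a device \emph{punctual} if the conclusion holds for it. If the rates are bounded only up to some time, we replace them by $1$ afterwards and use the lemma up to that time.

\subsection{Dynamics around a Ghost State}

A ghost state is a solution with $q_1=q_2$, so that $n=0$ and the feedback is idle. Linearizing around a ghost state of flux $\rho$ gives $\psi=nk$ with
\begin{equation}
k(t,y)=\gamma\rho(t-y)e^{-y},\qquad\gamma=2G'(0).
\label{eq:k}
\end{equation}
We need a stability estimate that holds at large gain and requires no lower bound on $\rho$.

\begin{lemma}\label{lem:stab}
Let $k$ be given by \eqref{eq:k}, where $\rho>0$, $|\dot\rho|\le\theta\rho$ and $\gamma\rho\le\bar\kappa$ on $\mathbb R$. If $\theta(1+\bar\kappa)\le c$, then $\mathcal S$ has norm at most one on $L^2(-\infty,t)$ for every $t$.
\end{lemma}

\begin{proof}
By causality it suffices to work in $L^2(\mathbb R)$. Given $w$, put $n=\mathcal Rw$, $u=\kappa n$ and $\phi=\sqrt\kappa\,n$, so that $w=Dn+u$. We have $\kappa\le\bar\kappa$, $|\dot\kappa|\le\theta\kappa$ and $|k/\kappa-e^{-y}|\le C\theta e^{-y/2}$. Hence $\mathcal Vn=D^{-1}u+\eta$ with $|\eta|\le C\theta K|u|$, and
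\[
\mathcal Sw=z_0-2K\eta,\qquad z_0\doteq K(Dn+u-2D^{-1}u).
\]
In Fourier variables $D=1+i\omega$, $K=(1+2i\omega)^{-1}$ and $1-2/D=-\bar D/D$. Therefore
\[
|\hat w|^2-|\hat z_0|^2=(1-|K|^2)\big(|D\hat n|^2+|\hat u|^2\big)
+2\Re\big[\overline{\hat n}\,(\bar D+\hat\Xi)\,\hat u\big],\qquad
\hat\Xi\doteq|K|^2\bar D^2/D .
\]
The function $\hat\Xi$ is a strictly proper rational function with simple poles at $i$ and $\pm i/2$, so $|\Xi(t)|\le Ce^{-|t|/2}$. Also
\[
\Re\hat\Xi=\frac{1-3\omega^2}{(1+\omega^2)(1+4\omega^2)}\ge-\frac13 .
\]
Integration by parts gives $\langle Dn,u\rangle\ge(1-\theta/2)\|\phi\|^2$. Since $|\log\kappa(t')-\log\kappa(t)|\le\theta|t-t'|$,
\[
\langle n,\Xi*u\rangle=\iint\phi(t)\,\Xi(t-t')\sqrt{\kappa(t')/\kappa(t)}\,\phi(t')\,\d t\,\d t'
\ge-\big(\tfrac13+C\theta\big)\|\phi\|^2 .
\]
Thus $\|w\|^2-\|z_0\|^2\ge\|\phi\|^2$ for small $\theta$.

It remains to absorb $\eta$. Convolution with a kernel of size $O(e^{-|t|/2})$ is bounded in both weighted norms $\|\kappa^{\pm1/2}\cdot\|$. Since $KD=\frac12(1+K)$, we obtain
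\[
\|\kappa^{1/2}z_0\|\le C(1+\bar\kappa)\|\phi\|,\qquad
\|\kappa^{-1/2}K\eta\|\le C\theta\|\phi\| .
\]
Hence $\|\mathcal Sw\|^2\le\|z_0\|^2+C\theta(1+\bar\kappa)\|\phi\|^2\le\|w\|^2$.
\end{proof}

\section{A Slowly Relaxing Ensemble}

We prove Theorem~\ref{th:lower}. Given $t\le c_1T^3/(2\log T)$, put
\[
t_*=t+2T,\qquad \mu=\frac1{16s}\min\Big\{1,\frac{c_1T^2}{t_*}\Big\},\qquad \delta=T^{-15}=\sqrt\varepsilon .
\]
Note that $s\le T^2$, $t_*\le T^3$ and $\mu\ge cT^{-3}\gg\delta$.

\underline{The initial condition.} We specify it by the first exit fluxes on $[0,T]$. It has two groups. The \emph{bulk} has mass $1-2\mu$ and $q_1=q_2=f$, where
\[
f(t')=h\big(e^{-\theta\operatorname{dist}(t',[T/8,\,3T/8])}-\varepsilon\big)_+,\qquad
\theta=\frac{16\log(1/\varepsilon)}{T},
\]
and $h$ is fixed by the mass. The support of $f$ is $[T/16,7T/16]$. We have $f\le2/T$ and $h\le3/T$.

The \emph{disturbance} consists of two packets of mass $\mu$ each. The first is on, with exit times uniform on $[10T/16,11T/16]$. The second is off, with exit times uniform on $[13T/16,14T/16]$. The swing is $\mu$, so this initial condition lies in $\mathcal C$.

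Write $n=n^b+n^d$ for the contributions of the two groups. Always $|n^d|\le\mu$. We will show that
\begin{equation}
|n^b|\le\delta\quad\text{on }[0,t_*].
\label{eq:boot}
\end{equation}
Since $n^b(0)=0$, it suffices by continuity to assume this bound on some $[0,\bar t\,]\subset[0,t_*]$ and improve it there to $\delta/2$.

\underline{The groups switch at different times.} On $[0,\bar t\,]$ we have $|n|\le2\mu\le n_*$, so Lemma~\ref{lem:phase} applies with $\xi=4s\mu$. Let $\mathcal B=\bigcup_j[jL,jL+T/2]$. Punctual bulk devices are outside the comfort zone only during $\mathcal B$. During the $j$th interval of $\mathcal B$, punctual devices of both packets have switched exactly $j$ times, so the packets cancel on the meter. At time $jL+3T/4$, the first packet has switched $j+1$ times and the second $j$ times, so they add. Hence, within $[0,\bar t\,]$,
\begin{equation}
A_i^b\le\varepsilon\ \text{ off }\mathcal B,\qquad
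|n^d|\le\varepsilon\ \text{ on }\mathcal B,\qquad
|n^d(jL+3T/4)|\ge\mu-\varepsilon .
\label{eq:sep}
\end{equation}
In particular, $|n|\le2\delta$ and $|\alpha_i-1|\le4s\delta$ on $\mathcal B$.

\underline{The bulk stays near a ghost state.} Let the superscript $0$ denote the bulk evolved with both rates equal to $1$. Its flux at either boundary is
\[
q^0(t')=\mathbb E\sum_{j\ge0}f(t'-jT-2S_j),
\]
with $S_j$ as in Lemma~\ref{lem:phase}. The arguments in the sum are at least $T$ apart, so at most one lies in the support of $f$. On that support $|\dot f|\le\theta(f+h\varepsilon)$. Therefore $\rho\doteq q^0+h\varepsilon$ satisfies $0<\rho\le3/T$ and $|\dot\rho|\le\theta\rho$. Lemma~\ref{lem:stab} applies to this $\rho$ with $\bar\kappa=12s/T$, because $\theta(1+\bar\kappa)\le C/\log T$. By Lemma~\ref{lem:phase}, also $A^0\le\varepsilon$ off $\mathcal B$.

Couple each bulk device to a copy with unit rates, letting the two switch together at the smaller of their rates. The mass that has decoupled by time $\bar t$ is at most $\int_0^{\bar t}\sum_i|\alpha_i-1|A^0\le Cst_*\delta$. Thus $\int|a_i^b-a^0|\,\d y\le Cst_*\delta$.

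With $k$ as in \eqref{eq:k}, write $\psi^b=n^bk+\chi$. We claim that
\begin{equation}
\int|\chi(t',y)|\,\d y\le\chi_*\doteq Cs^2t_*\delta^2\qquad(t'\le\bar t\,).
\label{eq:chi}
\end{equation}
Off $\mathcal B$, both $\psi^b$ and $n^bk$ have $L^1(\d y)$ norm $O(s\varepsilon)$. On $\mathcal B$, replacing $a_i^b$ by $a^0$ turns $\psi^b$ into $(\alpha_1-\alpha_2)a^0$ at a cost $O(s^2t_*\delta^2)$. There, by \eqref{eq:law} and \eqref{eq:sep}, $\alpha_1-\alpha_2=\gamma n^b+O(s\varepsilon+s^2\delta^2)$. Finally, $a^0(t',y)=(\rho(t'-y)-h\varepsilon)e^{-y}$. This proves \eqref{eq:chi}.

\underline{The error is not amplified.} Put $F_1(t')=\int\chi(t',y)\,\d y$ and $F_2(t')=\int\chi(t'-y,y)\,\d y$. On $[0,\bar t\,]$ we have $|F_1|\le\chi_*$ and $\int|F_2|\le t_*\chi_*$. Lemma~\ref{lem:exact}, applied to the bulk alone, gives
\[
n^b=\mathcal R(w^b-F_1),\qquad z^b=\mathcal S(w^b-F_1)+K(F_1-2F_2),
\]
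with $w^b=0$ up to time $T$. Since $K$ maps $L^1$ boundedly to $L^2$, Lemma~\ref{lem:stab} yields
\[
\|w^b\|_{L^2(0,t'+T)}=\|z^b\|_{L^2(0,t')}\le\|w^b\|_{L^2(0,t')}+Ct_*\chi_*\qquad(t'\le\bar t\,).
\]
Iterating gives $\|w^b\|_{L^2(0,\bar t)}\le Ct_*^2\chi_*$. The bound on the kernel of $\mathcal R$ then gives
\[
|n^b|\le Ct_*^2\chi_*\le CT^{13}\delta^2=CT^{-2}\delta\le\delta/2 .
\]
This proves \eqref{eq:boot}, so \eqref{eq:sep} holds on all of $[0,t_*]$.

Consequently $|n|\ge\mu-\varepsilon-\delta\ge\mu/2$ at every time $jL+3T/4\le t_*$. One of these times lies in $[t,t_*]$. Since $\mu\ge(c/s)\min\{1,T^2/t\}$, Theorem~\ref{th:lower} follows. \qed

\section{Sharpness of the Algebraic Law}

We prove Theorem~\ref{th:upper}. Put $M=2/T$, so that $sM$ is a small constant. We first work up to the first time at which $|n|=n_*$. We will see that this time never comes.

\subsection{The Feedback Does Not Concentrate the Ensemble}

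\begin{lemma}\label{lem:max}
If $sM\le c$, then $q_1,q_2\le M$ for as long as $|n|\le n_*$.
\end{lemma}

\begin{proof}
The bound holds up to time $T$ by assumption. By induction over intervals of length $T$, it suffices to show that $q_1,q_2\le M$ on $(-\infty,t]$ implies $p_i(t)\le M$.

The switching fluxes $J_i=\alpha_iA_i$ satisfy
\[
\dot J_i=\alpha_i(q_i-J_i)+\dot\alpha_iA_i,\qquad
\dot\alpha_1=G'(n)(J_2-J_1),\qquad \dot\alpha_2=G'(-n)(J_1-J_2).
\]
For the larger of the two fluxes we have $\dot\alpha_i\le0$. Hence $J_1,J_2\le M$, and so $A_i\le\frac43M$.

Fix $i$ and drop the index. Put $b=M-q\ge0$, and let $\dot\alpha_\pm$ be the positive and negative parts of $\dot\alpha$. Then $\dot\alpha_+\le2s(M-J)$ and $(\partial_t+\alpha)(M-J)\le\frac43(b+M\dot\alpha_-)$. It follows that
\begin{equation}
M\dot\alpha_+(t')\le3sM\int_{-\infty}^{t'}e^{-\int_{t''}^{t'}\alpha}\,(b+M\dot\alpha_-)(t'')\,\d t''.
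\label{eq:plus}
\end{equation}

Let $E(y)=\exp(-\int_{t-2y}^{t-y}\alpha)$. Then $-E'/E=2\alpha(t-2y)-\alpha(t-y)\in[\frac14,\frac74]$. Integrating $-E'$ gives
\[
\int\alpha(t-y)E(y)\,\d y=1+\int_{-\infty}^t\Omega\,\dot\alpha\,\d t',\qquad
\Omega(t')\doteq2\int_{(t-t')/2}^{t-t'}E(y)\,\d y .
\]
Set $\bar E(t')=E((t-t')/2)$. By \eqref{eq:flux}, $p(t)=\int q(t-2y)\alpha(t-y)E(y)\,\d y$, so
\begin{equation}
p(t)-M\le\int_{-\infty}^t\big(M\Omega\dot\alpha_+-M\Omega\dot\alpha_--\tfrac38\bar Eb\big)\,\d t' .
\label{eq:pM}
\end{equation}
The bounds on $E'/E$ show that $\Omega(t')$ is within constant factors of $\min\{1,t-t'\}\bar E(t')$. For $t''<t'<t$,
\[
\bar E(t')\,e^{-\int_{t''}^{t'}\alpha}=\exp\Big(-\int_{t''}^{(t+t')/2}\alpha\Big)\le\bar E(t'')\,e^{-3(t'-t'')/8}.
\]
Hence $\int_{t''}^t\Omega(t')e^{-\int_{t''}^{t'}\alpha}\,\d t'\le C\Omega(t'')$. Multiplying \eqref{eq:plus} by $\Omega$ and integrating gives
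\[
\int M\Omega\dot\alpha_+\le CsM\int\big(\bar Eb+M\Omega\dot\alpha_-\big).
\]
For small $sM$, the right side of \eqref{eq:pM} is therefore nonpositive.
\end{proof}

\subsection{Decay of the Consumption}

\underline{No overshoot.} By \eqref{eq:law} and Lemma~\ref{lem:max}, the nonlinear solution has exactly $\psi=nk$, with
\[
\tfrac s2(a_1+a_2)\le k\le 2s(a_1+a_2)\le4sMe^{-3y/4}.
\]
In particular,
\begin{equation}
\kappa\ge\tfrac s2(A_1+A_2)\ge\tfrac25s|\dot n| .
\label{eq:charge}
\end{equation}
Form the operators \eqref{eq:ops} with this $k$. On $t>0$ we have $e^{-t/2}*e^{-3t/4}*e^{-t}\le8e^{-t/2}$. So the kernel of $2K\mathcal V\mathcal R$ is at most $64sM$ times that of $K$, and $\mathcal S$ preserves positivity. Therefore
\begin{equation}
|z|\le\mathcal S|w|\le Z\doteq K\big(|w|-2\mathcal V|n|\big)\le K|w| .
\label{eq:pos}
\end{equation}
Since $w(t+T)=-z(t)$, induction gives $|w|\le\mu$. Then $|n|=|\mathcal Rw|\le\mu\le n_*/2$. So $|n|$ never reaches $n_*$, and all these estimates hold for all time.

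\underline{Total dissipation.} Define the nonincreasing function $m(t)=\sup_{t'\ge t}K|w|(t')\le\mu$. By \eqref{eq:pos}, $|w(t'+T)|\le K|w|(t')$ for $t'\ge0$. Hence the supremum defining $m(t)$ is attained in $[t,t+T]$. The kernel bounds also give, at all times after $t$,
\begin{equation}
|z|\le m(t),\qquad |n|\le2m(t),\qquad |u|+|U|\le CsM\,m(t).
\label{eq:bym}
\end{equation}

Let $\mathcal E(t)=\int_t^{t+T}|w|+2Z(t)\ge0$. Since $|w|=(1+2\partial_t)K|w|$, we have $\mathcal E\le(T+4)m$. Moreover
\[
\dot{\mathcal E}=|z|-Z-2\mathcal V|n|\le-2\mathcal V|n| .
\]
Integrating, and using \eqref{eq:charge} and Tonelli's theorem, we find
\begin{equation}
\tfrac25s\int_t^\infty|n\dot n|\le\int_t^\infty\kappa|n|\le\int_t^\infty\mathcal V|n|\le Tm(t).
\label{eq:diss}
\end{equation}

\underline{A surviving disturbance must oscillate.} Let $\nu$ be the difference between the maximum and the minimum of $n$ on $[t,t+3T]$. Put $\bar n=n(t)$ and $\zeta=\nu+(sM+e^{-T/2})m(t)$. By \eqref{eq:exact},
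\[
(1+2\partial_t)(z-n/2)=n/2+u-2U .
\]
With \eqref{eq:bym}, this gives $z=\bar n+O(\zeta)$ on $[t+T,t+3T]$. Hence $w=-\bar n+O(\zeta)$ on $[t+2T,t+4T]$, and the equation for $n$ gives $n(t+3T)=-\bar n+O(\zeta)$. But $|n(t+3T)-\bar n|\le\nu$, so $\bar n=O(\zeta)$.

It follows that $w=O(\zeta)$ on $[t+2T,t+4T]$, and that $K|w|=O(\zeta)$ on $[t+3T,t+4T]$. Since $sM$ and $e^{-T/2}$ are small, $m(t+3T)\le C\nu+\frac12m(t)$. Also $\nu^2\le4\int_t^{t+3T}|n\dot n|$. Thus
\begin{equation}
m(t+3T)^2\le\tfrac12m(t)^2+C\int_t^{t+3T}|n\dot n| .
\label{eq:step}
\end{equation}

\underline{The $1/t$ bound.} Put $m_j=m(3jT)$ and $\Gamma_j=\sum_{i\ge j}m_i^2$. Summing \eqref{eq:step} and using \eqref{eq:diss} and $m_j\le1/s$ gives
\[
\Gamma_j\le2m_j^2+\frac{CT}{s}m_j\le Bm_j,
\]
where $B$ is a constant multiple of $T/s$. Hence $\Gamma_j-\Gamma_{j+1}=m_j^2\ge\Gamma_j^2/B^2$, which implies $\Gamma_j\le B^2/j$. By monotonicity $jm_{2j}^2\le\Gamma_j$, so $m_{2j}\le B/j$. Since $|n|\le2m$, we get $|n(t)|\le CT^2/(st)$ for $t\ge6T$. For $t<6T$ this bound follows from $|n|\le\mu$. Theorem~\ref{th:upper} is proved. \qed

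\subsection{Dependence on the Size of the Disturbance}

We prove Theorem~\ref{th:half}. In part (a), Lemma~\ref{lem:phase} applies with $\xi=2sR\mu\le\frac14$. All first exit times lie in $[T/4,3T/4]$, so at time $jL$ every punctual device has switched exactly $j$ times. Hence $|n(jL)-(-1)^j\mu|\le\varepsilon$ in the stated range.

In part (b), the initial condition lies in $\mathcal C$ and has swing $\mu$. Theorem~\ref{th:upper} gives the upper bound on the half-life. It also gives $|n|\le\mu$, so part (a) applies with $R=1$. The assumption on $\mu$ ensures that $T^2/(s\mu)\le T^3/\log T$ and $\varepsilon\le\mu/2$, and the lower bound follows. \qed

\section{Conclusion}

Super-relaxation describes an ensemble near its steady state, but it does not give a uniform recovery guarantee. In the original units, and for the laws of Theorem~\ref{th:lower}, the worst-case consumption error is at least of order $s^{-1}\min\{1,r\tau^2/t\}$ for almost as long as the ensemble needs to mix without feedback. For gains up to a small multiple of $r\tau$, this is the exact order on the class $\mathcal C$. The cause is the branch that the meter does not see, which decides how many devices the feedback can act on at each moment.

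The results have limits. They are asymptotic in $r\tau$, with constants we have not optimized, so they make no numerical prediction at $r\tau=100$. The slow initial condition depends on the observation time, and each individual solution may still decay exponentially in the end. We have not proved the upper bound for larger gains or for swings above $n_*/2$.

We have also left out thermal noise, diversity of the loads and finite-size fluctuations. We expect noise and diversity to fill the gap sooner, and so to shorten the algebraic stage. If so, MFC needs some independent source of mixing to deliver its linear rate from arbitrary initial states, and it would be useful to know how much is enough.

\end{document}
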